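# A SHORT PROOF OF THE DUALITY FORMULAS FOR LINEAR REGULARITY OF SUBSMOOTH SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For finitely many closed subsets of an Asplund space that are subsmooth at a common point, Zheng and Ng expressed the modulus of local linear regularity as the best constant in a normal cone inclusion. If the sets are also Clarke regular at the nearby common points, Fréchet, limiting and Clarke normals all give the same constant. We give a short proof of these results that needs no approximate projection theorem. Under the same subsmoothness and regularity assumptions, the argument yields the formula with Clarke normals in every Banach space.

**Key words.** *linear regularity, subsmoothness, normal cone, exact penalty*

**AMS subject classifications.** *90C31, 49J52, 46B20*

**1. Introduction.** Linear regularity bounds the distance to an intersection by the distances to the sets being intersected. It is a standard hypothesis for the linear convergence of projection algorithms [3], and it also appears under the names subtransversality and metric inequality (see [13]).

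Let $A_1,\dots,A_n$ be closed subsets of a Banach space $X$ and let $a\in A:=\bigcap_{i=1}^n A_i$. The collection is *locally linearly regular* at $a$ if there are $\tau,\delta>0$ such that

$$d(x,A)\le \tau\sum_{i=1}^n d(x,A_i)\qquad\forall x\in B(a,\delta).\tag{1.1}$$

Its *modulus* $\eta$ is the infimum of those $\tau$ for which (1.1) holds with some $\delta$, where $\inf\emptyset=+\infty$.

For convex sets, the description of linear regularity by normal cones goes back to Jameson [12] and was developed in [2, 4, 15]. Zheng and Ng [19] replaced convexity by the subsmoothness of Aussel, Daniilidis and Thibault [1]. They proved that, if $X$ is an Asplund space and each $A_i$ is subsmooth at $a$, then $\eta$ is the infimum of those $\tau$ for which

$$\hat N(A,u)\cap B_{X^*}\subset\tau\sum_{i=1}^n\big(N(A_i,u)\cap B_{X^*}\big)\quad\text{for all }u\in A\text{ near }a$$

[19, Theorems 4.1 and 4.2]. If each $A_i$ is also Clarke regular at the points of $A$ near $a$, the same formula holds with Fréchet, limiting or Clarke cones throughout [19, Theorem 4.3].

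The main task is to pass from the inclusion to (1.1). In [19] this rests on a characterization of subsmoothness by the distance function (Proposition 2.1 there) and on an approximate projection theorem (Theorem 3.1 there). The latter provides an almost nearest point of $A$ to $x$, with a unit normal pointing almost at $x$. This theorem, or a tangential version of it, remains a tool in later work; see [10, Lemma 2.1], [17, Lemma 2.1] and [18, Lemma 2.4]. The Clarke cones are then reached through their representation by limiting normals, a sequential compactness argument and a separate closedness lemma.

In this paper we prove the three theorems without these intermediate results. We read the inclusion as a bound on Lagrange multipliers. Together with subsmoothness, it gives an approximate exact penalty inequality for convex Lipschitz functions minimized over $A$, and (1.1) is this inequality for one particular function. No projection onto $A$ is needed, and the subdifferential of the norm is never computed. The Clarke cones are handled by a separation argument that works in every Banach space.

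Several ingredients are not new. Ekeland's principle and the fuzzy sum rule are also the tools behind [19, Theorem 3.1], and our auxiliary function is, up to a factor, the one in its proof. The splitting in (3.7) below appears in the proof of [19, Proposition 2.1]. Our Theorem 3.1 is obtained by the familiar argument for intersection formulas under a metric inequality (cf. [11, 16]). The link between bounded decompositions and closed sums of cones is due to Jameson [12], and the Krein–Šmulian theorem is already used in [19, Lemma 2.1]. Our contribution is the shorter route from these ingredients to the theorems.

Section 2 gives the definitions and the standard results that we use. Section 3 contains the proofs, the Banach space version, and an example showing that the criterion with Fréchet normals to $A$ can fail outside Asplund spaces.

**2. Normal cones and subsmoothness.** We write $B(a,r)$ for the open ball in $X$ and $B_{X^*}$ for the closed unit ball of the dual space. Let $S\subset X$ be closed and let $u\in S$.

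The Clarke tangent cone $T_c(S,u)$ consists of all $h\in X$ such that $d(u_k+t_kh,S)=o(t_k)$ whenever $u_k\to u$ in $S$ and $t_k\downarrow0$. It is a closed convex cone. Its negative polar is the Clarke normal cone $N_c(S,u)$. Hence $N_c(S,u)$ is weak\* closed, and its negative polar in $X$ is $T_c(S,u)$.

The Fréchet subdifferential $\hat\partial\varphi(u)$ of a function $\varphi$ consists of all $u^*\in X^*$ with

$$\varphi(y)\ge\varphi(u)+\langle u^*,y-u\rangle-o(\|y-u\|)\quad\text{as }y\to u.$$

For convex $\varphi$ it is the subdifferential of convex analysis. For the indicator function of $S$ it is a convex cone, the Fréchet normal cone $\hat N(S,u)$.

Limiting objects are needed only when $X$ is an Asplund space, that is, when each separable subspace of $X$ has a separable dual. In that case the limiting normal cone $N(S,u)$ consists of the weak\* limits of sequences $u_k^*\in\hat N(S,u_k)$ with $u_k\to u$ in $S$. The limiting subdifferential $\partial\varphi(u)$ of a Lipschitz function is obtained from $\hat\partial\varphi$ in the same way. One has (see [14])

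$$\hat N(S,u)\subset N(S,u)\subset N_c(S,u).\tag{2.1}$$

The inclusion $\hat N(S,u)\subset N_c(S,u)$ holds in every Banach space, and $S$ is *Clarke regular* at $u$ if it is an equality.

The set $S$ is *subsmooth* at $a\in S$ if for each $\varepsilon>0$ there is $\delta>0$ such that

$$\langle u^*,y-u\rangle\le\varepsilon\|y-u\|\qquad\forall\,y,u\in S\cap B(a,\delta),\ \ \forall\,u^*\in N_c(S,u)\cap B_{X^*}.\tag{2.2}$$

The definition in [1, 19] asks instead that $\langle y^*-u^*,y-u\rangle\ge-\varepsilon\|y-u\|$ for $y^*\in N_c(S,y)\cap B_{X^*}$. The two are equivalent: take $y^*=0$ in one direction, and add two instances of (2.2) in the other.

We use the following standard results.

**(F1)** *Ekeland's principle* [7]. If $\varphi:X\to[0,+\infty)$ is continuous, $a\in S$ and $\varepsilon>0$, then some $z\in S$ with $\varphi(z)\le\varphi(a)$ minimizes $\varphi+\varepsilon\|\cdot-z\|$ over $S$.

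**(F2)** *Distance functions* [14, Corollary 1.96 and Theorem 1.97]. For $u\in S$,

$$\hat\partial d(\cdot,S)(u)=\hat N(S,u)\cap B_{X^*}\quad\text{and}\quad\partial d(\cdot,S)(u)\subset N(S,u)\cap B_{X^*}.$$

**(F3)** *Sum rules* ([8], [14, Theorem 2.33]). Let $X$ be an Asplund space.

(a) If $\varphi_1,\dots,\varphi_n$ are Lipschitz, then $\hat\partial(\sum_i\varphi_i)(u)\subset\sum_i\partial\varphi_i(u)$.

(b) If a Lipschitz function $g$ attains its minimum over $S$ at $z$, then there are $v_k\to z$ in $X$, $u_k\to z$ in $S$, $v_k^*\in\hat\partial g(v_k)$ and $u_k^*\in\hat N(S,u_k)$ such that $\|u_k^*+v_k^*\|\to0$.

**(F4)** *The Krein–Šmulian theorem* [6, Theorem V.12.1]. A convex cone $K\subset X^*$ is weak\* closed if $K\cap B_{X^*}$ is weak\* closed.

**3. Main results.** We keep the notation of Section 1 and abbreviate $d_A:=d(\cdot,A)$ and $d_i:=d(\cdot,A_i)$. Following [19], we consider five inclusions, each required to hold for all $u\in A\cap B(a,\delta)$:

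$$\hat N(A,u)\cap B_{X^*}\subset\tau\sum_{i=1}^n\big(N(A_i,u)\cap B_{X^*}\big),\tag{3.1}$$

$$\hat N(A,u)\cap B_{X^*}\subset\tau\sum_{i=1}^n\big(N_c(A_i,u)\cap B_{X^*}\big),\tag{3.2}$$

$$\hat N(A,u)\cap B_{X^*}\subset\tau\sum_{i=1}^n\big(\hat N(A_i,u)\cap B_{X^*}\big),\tag{3.3}$$

$$N(A,u)\cap B_{X^*}\subset\tau\sum_{i=1}^n\big(N(A_i,u)\cap B_{X^*}\big),\tag{3.4}$$

$$N_c(A,u)\cap B_{X^*}\subset\tau\sum_{i=1}^n\big(N_c(A_i,u)\cap B_{X^*}\big).\tag{3.5}$$

Let $\beta_l^f(\delta)$, $\beta_c^f(\delta)$, $\beta_f(\delta)$, $\beta_l(\delta)$ and $\beta_c(\delta)$ be the infima of the admissible $\tau>0$ in (3.1)–(3.5), respectively. Each inclusion persists when $\tau$ increases or $\delta$ decreases. So these quantities have limits as $\delta\to0^+$, which we denote by $\beta_l^f(0+)$, and so on. By (2.1), each of the five inclusions implies (3.2). Hence $\beta_c^f(0+)$ is the smallest of the five limits.

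We begin with Asplund spaces. Theorems 3.1–3.3 contain Theorems 4.1–4.3 of [19].

**THEOREM 3.1.** *If $X$ is an Asplund space, then $\beta_l^f(0+)\le\eta$.*

*Proof.* Suppose that (1.1) holds, and let $u\in A\cap B(a,\delta)$. Both sides of (1.1) vanish at $u$, so (F2) and (F3)(a) give

$$\hat N(A,u)\cap B_{X^*}=\hat\partial d_A(u)\subset\hat\partial\Big(\tau\sum_{i=1}^n d_i\Big)(u)\subset\tau\sum_{i=1}^n\partial d_i(u)\subset\tau\sum_{i=1}^n\big(N(A_i,u)\cap B_{X^*}\big).\tag{3.6}$$

Thus (3.1) holds with the same $\tau$ and $\delta$. ∎

**THEOREM 3.2.** *Suppose that $X$ is an Asplund space and that each $A_i$ is subsmooth at $a$. Then*

$$\eta=\beta_l^f(0+)=\beta_c^f(0+).$$

*In particular, the collection is locally linearly regular at $a$ if and only if (3.1) holds for some $\tau,\delta>0$.*

*Proof.* By Theorem 3.1 it suffices to show that $\eta\le\tau$ for every real $\tau>\beta_c^f(0+)$. Let $0<\varepsilon<1/(2+n\tau)$. Choose $r>0$ such that, with $\delta=2r$, inclusion (3.2) holds and each $A_i$ satisfies (2.2). Fix $x\in B(a,r)$ and points $y_i\in A_i\cap B(x,r)$.

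If $u\in A\cap B(a,2r)$ and $u^*\in\hat N(A,u)\cap B_{X^*}$, then $u^*=\tau\sum_i u_i^*$ with $u_i^*\in N_c(A_i,u)\cap B_{X^*}$. Hence, by (2.2),

$$\langle u^*,x-u\rangle=\tau\sum_{i=1}^n\big(\langle u_i^*,x-y_i\rangle+\langle u_i^*,y_i-u\rangle\big)\le\tau\sum_{i=1}^n\big(\|x-y_i\|+\varepsilon\|y_i-u\|\big).\tag{3.7}$$

By (F1) with $\varphi=(1-\varepsilon)\|\cdot-x\|$, there is $z\in A$ with $\|z-x\|\le\|a-x\|<r$ that minimizes over $A$ the convex $1$-Lipschitz function

$$g(y):=(1-\varepsilon)\|y-x\|+\varepsilon\|y-z\|.$$

Take the sequences given by (F3)(b) for $g$ and $A$. Since $\|v_k^*\|\le1$, we may divide $u_k^*$ by $\max\{1,\|u_k^*\|\}$ and so assume that $u_k^*\in B_{X^*}$; we still have $\|u_k^*+v_k^*\|\to0$. By convexity,

$$g(v_k)-g(x)\le\langle v_k^*,v_k-x\rangle=\langle u_k^*,x-u_k\rangle+o(1).$$

As $u_k\to z\in B(a,2r)$, estimate (3.7) applies to $(u_k,u_k^*)$ for large $k$. In the limit,

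$$g(z)-g(x)\le\tau\sum_{i=1}^n\big(\|x-y_i\|+\varepsilon\|y_i-z\|\big).\tag{3.8}$$

The left side equals $(1-2\varepsilon)\|x-z\|$, and $\|y_i-z\|\le\|x-y_i\|+\|x-z\|$. Therefore

$$\big(1-(2+n\tau)\varepsilon\big)\|x-z\|\le\tau(1+\varepsilon)\sum_{i=1}^n\|x-y_i\|.$$

Now $d_A(x)\le\|x-z\|$. Also, the infimum of $\|x-y_i\|$ over $A_i\cap B(x,r)$ is $d_i(x)$, because $d_i(x)\le\|x-a\|<r$. Since $x\in B(a,r)$ was arbitrary, we obtain

$$\eta\le\frac{\tau(1+\varepsilon)}{1-(2+n\tau)\varepsilon}.$$

Letting $\varepsilon\to0^+$ gives $\eta\le\tau$. ∎

*Remark.* Inequality (3.8) is the penalty inequality mentioned in Section 1. Its derivation applies to any convex $1$-Lipschitz function minimized over $A$ at a point $z\in B(a,2r)$. The point $z$ need not be almost nearest to $x$, and the normals $u_k^*$ need not have norm one. This is why Ekeland's principle can be started at $a$, with no tolerance tied to $d_A(x)$.

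To compare the remaining constants, we show that Clarke regularity passes to the intersection.

**PROPOSITION 3.1.** *Let $X$ be a Banach space. Suppose that (1.1) and (3.2) hold for some $\tau,\delta>0$. If each $A_i$ is Clarke regular at a point $u\in A\cap B(a,\delta)$, then so is $A$.*

*Proof.* Put $K:=\hat N(A,u)$ and $Q:=\tau\sum_i\big(N_c(A_i,u)\cap B_{X^*}\big)$. The set $Q$ is weak\* compact. The convex cone $K$ contains each $\hat N(A_i,u)=N_c(A_i,u)$, and so it contains $Q$. With (3.2), this gives $K\cap B_{X^*}=Q\cap B_{X^*}$. By (F4), $K$ is weak\* closed.

Let $x^*\notin K$. By separation, there is $h\in X$ with $\langle x^*,h\rangle>0$ and $\langle u^*,h\rangle\le0$ for all $u^*\in K$. Since $N_c(A_i,u)\subset K$, we have $h\in T_c(A_i,u)$ for each $i$. If $u_k\to u$ in $A$ and $t_k\downarrow0$, then for large $k$,

$$d_A(u_k+t_kh)\le\tau\sum_{i=1}^n d_i(u_k+t_kh)=o(t_k).$$

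Thus $h\in T_c(A,u)$, and so $x^*\notin N_c(A,u)$. This proves $N_c(A,u)\subset K$. ∎

**THEOREM 3.3.** *Suppose that $X$ is an Asplund space and that each $A_i$ is subsmooth at $a$ and Clarke regular at all points of $A$ near $a$. Then*

$$\eta=\beta_l^f(0+)=\beta_c^f(0+)=\beta_f(0+)=\beta_l(0+)=\beta_c(0+).$$

*Proof.* By Theorem 3.2, $\eta$ equals $\beta_c^f(0+)$, the smallest of the five limits. This settles the case $\eta=+\infty$. If $\eta<+\infty$, Proposition 3.1 shows that $A$, like each $A_i$, is Clarke regular at all points of $A$ near $a$. By (2.1), the five inclusions then coincide for small $\delta$. ∎

**COROLLARY 3.1** ([19, Corollary 4.1]). *Under the assumptions of Theorem 3.3, let $\tilde N$ be one of $\hat N$, $N$, $N_c$. The following are equivalent.*

(i) *The collection is locally linearly regular at $a$.*

(ii) *One of (3.1)–(3.5), equivalently each of them, holds for some $\tau,\delta>0$.*

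(iii) *There is $\tau>0$ such that, for all $u\in A$ near $a$, one has $\tilde N(A,u)=\sum_i\tilde N(A_i,u)$ and*

$$\inf\Big\{\sum_{i=1}^n\|x_i^*\|:\ x_i^*\in\tilde N(A_i,u),\ \sum_{i=1}^n x_i^*=x^*\Big\}\le\tau\|x^*\|\qquad\forall x^*\in\tilde N(A,u).$$

*Proof.* Theorem 3.3 gives (i)⇔(ii). If these hold, then the three kinds of cones coincide at points of $A$ near $a$, both for $A$ and for each $A_i$. So (3.3) and the inclusion $\sum_i\hat N(A_i,u)\subset\hat N(A,u)$ give (iii), with constant $n\tau$. Conversely, (iii) gives (3.2) with any constant larger than $\tau$. ∎

We turn to general Banach spaces. The next formula appears in [19, Proposition 4.5] under the additional assumption that (3.5) holds for some $\tau,\delta>0$.

**PROPOSITION 3.2.** *Let $X$ be a Banach space. If each $A_i$ is subsmooth at $a$ and Clarke regular at all points of $A$ near $a$, then $\eta=\beta_c(0+)$.*

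*Proof.* Suppose that (1.1) holds. The chain (3.6) is valid in any Banach space with Clarke subdifferentials and normal cones in place of the limiting ones [5, Propositions 2.1.2, 2.3.3 and 2.4.2]. So (3.2) holds with the same $\tau$. By Proposition 3.1, so does (3.5) for small $\delta$. Hence $\beta_c(0+)\le\eta$.

For the reverse inequality, repeat the proof of Theorem 3.2 with $\tau>\beta_c(0+)$ and with (3.5) in place of (3.2). Then (3.7) holds for all $u^*\in N_c(A,u)\cap B_{X^*}$. In place of (F3)(b), use Clarke's rule [5, Proposition 2.2.7 and the corollary to Proposition 2.4.3]: the convex Lipschitz function $g$, being minimized over $A$ at $z$, has a subgradient $v^*$ at $z$ with $-v^*\in N_c(A,z)$. The argument then applies to the constant sequences $u_k=v_k=z$ and $v_k^*=-u_k^*=v^*$. ∎

Finally, we show that the Asplund assumption cannot be removed from Theorems 3.2 and 3.3. Thus any proof of them needs some tool specific to such spaces, as (F3)(b) is. The example uses a set without nonzero Fréchet normals, in the manner of [9].

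*Example.* Let $X=\ell^1\times\mathbb R$ with the sum norm, let $(e_j)$ be the unit vectors of $\ell^1$, and let $C=\{y\in\ell^1:\|y\|\ge1\}$. Put

$$A_1=\{(y,t):t\le0\},\qquad A_2=\{(y,t):t\ge d(y,C)^2\},\qquad a=(e_1,0).$$

Then $A=C\times\{0\}$. For $x=((1-s)e_1,0)$ with $0<s<1$, we have $d_A(x)=s$ and $d_1(x)+d_2(x)\le s^2$. So $\eta=+\infty$.

The set $A_1$ is convex. For $y_0\in C$, the function $d(\cdot,C)^2$ is $2s$-Lipschitz on $B(y_0,s)$. Hence, at every point of $A_2\cap B((y_0,0),s)$, the Clarke tangent cone contains $\{(h,t):t\ge2s\|h\|\}$. If $u,w\in A_2$ lie in this ball and $u$ is a boundary point, then $w-u$ is within $4s\|w-u\|$ of this cone. This gives (2.2) with $\varepsilon=4s$. So both sets are subsmooth, and hence Clarke regular, at every point of $A$.

Let $y\in C$, $y^*\in\hat N(C,y)$, $\|h\|\le1$ and $t>0$. Choose $j$ so that the $j$th coordinate of $y+th$ has absolute value at most $t$. Then both points $y+th\pm3te_j$ lie in $C$, within $4t$ of $y$. Adding the two Fréchet normal inequalities gives $2t\langle y^*,h\rangle\le o(t)$, whence $y^*=0$.

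Thus $\hat N(A,u)=\{0\}\times\mathbb R$ for all $u\in A$. Since $(0,1)\in\hat N(A_1,u)$ and $(0,-1)\in\hat N(A_2,u)$, inclusions (3.3) and (3.2) hold with $\tau=1$, although the collection is not locally linearly regular at $a$.

## REFERENCES

[1] D. Aussel, A. Daniilidis and L. Thibault, *Subsmooth sets: functional characterizations and related concepts*, Trans. Amer. Math. Soc., 357 (2005), pp. 1275–1301.

[2] A. Bakan, F. Deutsch and W. Li, *Strong CHIP, normality, and linear regularity of convex sets*, Trans. Amer. Math. Soc., 357 (2005), pp. 3831–3863.

[3] H. H. Bauschke and J. M. Borwein, *On projection algorithms for solving convex feasibility problems*, SIAM Rev., 38 (1996), pp. 367–426.

[4] H. H. Bauschke, J. M. Borwein and W. Li, *Strong conical hull intersection property, bounded linear regularity, Jameson's property (G), and error bounds in convex optimization*, Math. Program., 86 (1999), pp. 135–160.

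[5] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[6] J. B. Conway, *A Course in Functional Analysis*, 2nd ed., Springer, New York, 1990.

[7] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl., 47 (1974), pp. 324–353.

[8] M. Fabian, *Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss*, Acta Univ. Carolin. Math. Phys., 30 (1989), pp. 51–56.

[9] M. Fabian and B. S. Mordukhovich, *Nonsmooth characterizations of Asplund spaces and smooth variational principles*, Set-Valued Anal., 6 (1998), pp. 381–406.

[10] L. Huang, Q. He and Z. Wei, *BCQ and strong BCQ for nonconvex generalized equations with applications to metric subregularity*, arXiv:1502.06317.

[11] A. D. Ioffe, *Approximate subdifferentials and applications 3: the metric theory*, Mathematika, 36 (1989), pp. 1–38.

[12] G. Jameson, *The duality of pairs of wedges*, Proc. London Math. Soc., 24 (1972), pp. 531–547.

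[13] A. Y. Kruger, D. R. Luke and N. H. Thao, *About subtransversality of collections of sets*, arXiv:1611.04787.

[14] B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation I*, Springer, Berlin, 2006.

[15] K. F. Ng and W. H. Yang, *Regularities and their relations to error bounds*, Math. Program., 99 (2004), pp. 521–538.

[16] H. V. Ngai and M. Théra, *Metric inequality, subdifferential calculus and applications*, Set-Valued Anal., 9 (2001), pp. 187–216.

[17] Z. Wei, M. Théra and J.-C. Yao, *Primal characterizations of error bounds for composite-convex inequalities*, arXiv:2210.00307.

[18] Z. Wei, M. Théra and J.-C. Yao, *Subtransversality and strong CHIP of closed sets in Asplund spaces*, arXiv:2309.03408.

[19] X. Y. Zheng and K. F. Ng, *Linear regularity for a collection of subsmooth sets in Banach spaces*, SIAM J. Optim., 19 (2008), pp. 62–76.
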